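# Bandwidth: A Complexity Classification of Confidence Measures in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The same-decision probability of Choi, Xue and Darwiche is the expectation of a step function of a posterior belief. The variance of that belief, its expected entropy and the value of information are obtained from expectations of other functions, or *scores*. We determine how the complexity of such a query depends on its score. For every nonconstant score that is continuous and polynomial-time computable, computing the expectation to a given number of bits is polynomial-time equivalent to computing a same-decision probability with a blurred threshold. The amount of blur is set by one invariant of the score, its *bandwidth*, which records the decay of a Fourier transform.

Scores of polynomial bandwidth, including those for variance and entropy, are equivalent to ordinary inference. Scores of exponential bandwidth are equivalent to the exact same-decision probability, which is $\mathrm{PP}^{\mathrm{PP}}$-complete. For semialgebraic scores of a binary hypothesis these are the only two cases, and a single nonanalytic point inside the unit interval makes a score hard. Under an exponential-time hypothesis, bandwidth also separates infinitely many intermediate levels.

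*Keywords:* Bayesian networks, same-decision probability, value of information, computational complexity of reasoning, counting hierarchy

## 1. Introduction

A Bayesian network is often asked how far a belief might move if more were known. Given evidence $\mathbf e$, a hypothesis variable $D$ and hidden variables $\mathbf H$, the posterior $Q(\mathbf H)=Pr(D\mid\mathbf e,\mathbf H)$ is a random variable. The usual measures of confidence and of information are expectations

$$
\mathrm E[\varphi(Q(\mathbf H))]=\sum_{\mathbf h}\varphi\big(Pr(D\mid\mathbf e,\mathbf h)\big)\,Pr(\mathbf h\mid\mathbf e). \tag{1}
$$

Choi et al. (2012) took $\varphi$ to be a step function and called the result the same-decision probability. They proved it $\mathrm{PP}^{\mathrm{PP}}$-complete, one level of the counting hierarchy above ordinary inference, which is equivalent to #P (Roth, 1996). They offered a bound based on the variance of $Q(\mathbf H)$ as a substitute, and suggested that their query might serve as a reference point for the complexity of others.

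Chen et al. (2014) showed that the decision problem for (1) is $\mathrm{PP}^{\mathrm{PP}}$-complete when arbitrary polynomial-time rewards $\varphi$ are allowed. Krause and Guestrin (2009) proved hardness results for the value of information in networks where inference is easy. General solvers treat such nested sums as second-level problems (Oztok et al., 2016; Kiesel et al., 2022). These works do not tell us how hard (1) is for a given $\varphi$, or which property of $\varphi$ matters.

We answer these questions with four results. First, the same-decision probability is universal: every nonconstant continuous, polynomial-time computable score is equivalent to a soft same-decision probability, whose sharpness is the bandwidth of the score. Second, a score reduces to any nonconstant score of at least its bandwidth, whatever their shapes and numbers of hypotheses. Third, a nonconstant semialgebraic score of a binary hypothesis is equivalent to ordinary inference if it is analytic on $(0,1)$, and to the exact same-decision probability otherwise. Fourth, under an exponential-time hypothesis, the bandwidth condition is also necessary for a reduction, up to a polynomial. The first three results are unconditional.

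The main step writes one score as a superposition of rescaled and shifted copies of another, and then realizes all the copies inside two Bayesian networks. The superposition is in the spirit of Calderón's (1964) reproducing formula. Its realization draws on approximate counting (Stockmeyer, 1985), the simulation of the polynomial hierarchy by counting (Toda, 1991; Toda and Ogiwara, 1992; Tarui, 1993), and rational functions with geometrically spaced zeros and poles (Newman, 1964).

Throughout, we compute (1) with error at most $2^{-m}$, where $m$ is given in unary. For the same-decision probability, polynomially many bits determine the exact value. For other scores they need not, and we make no claim about exact comparison with a given number.

## 2. An Introductory Example

Upper case letters denote variables, lower case letters their values, and bold letters sets of either. When $D$ is binary, we identify $Q(\mathbf h)$ with the number $Pr(d\mid\mathbf e,\mathbf h)$.

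Take the two-sensor network of Choi et al. (2012) under conflicting readings, where $\mathbf H$ holds the health of the sensors. The posterior takes the values $0.90$, $0.82$, $0.50$, $0.18$ and $0.10$, with probabilities $0.5975$, $0.0037$, $0.0664$, $0.2988$ and $0.0336$. Table 1 lists six summaries of this distribution for the threshold $T=0.6$.

*Table 1: Six queries, their values in the example, and their complexity on general networks.*

| Query | $\varphi(q)$ | Value | Equivalent to |
|---|---|---|---|
| current belief | $q$ | 0.631 | #P |
| second moment | $q^2$ | 0.513 | #P |
| expected entropy | $-q\log_2q-(1-q)\log_2(1-q)$ | 0.568 | #P |
| value of information | $\max(T-q,0)$ | 0.149 | $\mathrm{PP}^{\mathrm{PP}}$ |
| squared shortfall | $\max(T-q,0)^2$ | 0.062 | $\mathrm{PP}^{\mathrm{PP}}$ |
| same-decision probability | $[q\ge T]$ | 0.601 | $\mathrm{PP}^{\mathrm{PP}}$ |

Each query after the first applies a nonlinear function to exponentially many posteriors, so this nesting cannot explain the last column. The explanation lies in the frequencies that a score contains. A corner, even in a high derivative, leaves a Fourier component of size $2^{-O(n)}$ at a frequency as high as $2^n$. Polynomially many bits of the expectation suffice to extract this component, and it distinguishes posteriors that differ by $2^{-n}$. For entropy, the corresponding components are doubly exponentially small.

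## 3. Bandwidth

Let $D$ have a fixed number $r+1$ of states $d_0,\dots,d_r$, and let $\Delta_r$ be the set of distributions over them. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. We use the standard notion of a polynomial-time computable real function (Ko, 1991).

**Definition 1.** *A **score** is a function $\varphi:\Delta_r\to[-1,1]$ with two properties. It can be evaluated at a rational point, with error $2^{-m}$, in time polynomial in $m$ and the length of the point. It also has a polynomial modulus of continuity: for some polynomial $\mu$, if $\|q-q'\|\le2^{-\mu(m)}$ then $|\varphi(q)-\varphi(q')|\le2^{-m}$.*

Each score defines a computational problem.

> **EXPECT**$(\varphi)$: Given a Bayesian network with rational CPTs, a variable $D$, evidence $\mathbf e$ of positive probability, hidden variables $\mathbf H$, and $m$ in unary, compute (1) with error at most $2^{-m}$.

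Reductions are deterministic polynomial-time Turing reductions, and must succeed for all valid oracle answers. Two problems are *equivalent* if each reduces to the other.

We describe a belief by its log-odds $x\in\mathbb R^r$, through the map

$$
\sigma(x)=\frac{(1,e^{x_1},\dots,e^{x_r})}{1+e^{x_1}+\dots+e^{x_r}}.
$$

For a binary hypothesis, this is the logistic function $\sigma(x)=1/(1+e^{-x})$.

**Definition 2.** *For a score $\varphi$, let*

$$
G_\varphi(x)=\varphi(\sigma(x))\,e^{-|x|^2},\qquad \widehat G_\varphi(\xi)=\int_{\mathbb R^r}G_\varphi(x)\,e^{-\mathrm i\xi\cdot x}\,dx .
$$

*The **bandwidth** of $\varphi$ is the nondecreasing function*

$$
B_\varphi(m)=\max\Big(\{1\}\cup\big\{\|\xi\|:\ |\widehat G_\varphi(\xi)|\ge2^{-m}\big\}\Big).
$$

Thus $B_\varphi(m)$ is the highest frequency that is visible with $m$ bits. The maximum exists because $\widehat G_\varphi$ is continuous and vanishes at infinity.

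**Definition 3.** *Let $K\ge1$ be an integer, and let $T=\sigma(\tau)$ be a rational threshold in $(0,1)$. The **soft threshold** $s_{K,T}$ is given by $s_{K,T}(\sigma(x))=\sigma(K(x-\tau))$, with $s_{K,T}(0)=0$ and $s_{K,T}(1)=1$. The **same-decision probability of sharpness $K$** is $\mathrm E[s_{K,T}(Q(\mathbf H))]$.*

This is the probability that the decision for $d$ is confirmed after seeing $\mathbf H$, when the log-odds of the threshold are perturbed by logistic noise of scale $1/K$. Every nondecreasing function $B\ge1$ gives a problem.

> **SDP**$[B]$: Given a network, $d$, $\mathbf e$, $\mathbf H$, $T$, an integer $K$ in binary and $m$ in unary, with the promise that $K\le B(m)$, compute the same-decision probability of sharpness $K$ with error at most $2^{-m}$.

Our reductions to this problem always respect the promise. We can now state the main result.

**Theorem 1.** *For every nonconstant score $\varphi$, the problems* **EXPECT**$(\varphi)$ *and* **SDP**$[B_\varphi]$ *are equivalent.*

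To compare bandwidths, write $B\preceq B'$ if, for some integer $c\ge1$, we have $B(m)\le m^cB'(m^c)$ for all $m\ge2$.

**Theorem 2.** *Let $\varphi$ and $\chi$ be nonconstant scores. If $B_\varphi\preceq B_\chi$, then* **EXPECT**$(\varphi)$ *reduces to* **EXPECT**$(\chi)$. *Moreover:*

*(a) If $B_\varphi$ is polynomially bounded, then* **EXPECT**$(\varphi)$ *is equivalent to ordinary inference, that is, to #P.*

*(b) If $B_\varphi(m)\ge2^{m^\gamma}$ for some $\gamma>0$ and all large $m$, then* **EXPECT**$(\varphi)$ *is equivalent to the exact same-decision probability, that is, to $\mathrm{PP}^{\mathrm{PP}}$.*

These two levels differ unless the counting hierarchy collapses to $\mathrm P^{\mathrm{PP}}$.

We call a function *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients. This covers all functions built from rational constants, arithmetic, roots, maxima and minima.

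**Theorem 3.** *Let $\varphi:[0,1]\to[-1,1]$ be continuous, semialgebraic and nonconstant. If $\varphi$ is analytic on $(0,1)$, then* **EXPECT**$(\varphi)$ *is equivalent to #P. Otherwise it is equivalent to $\mathrm{PP}^{\mathrm{PP}}$.*

A converse to Theorem 2 needs an assumption, since all of these problems are easy if $\mathrm P=\mathrm{PP}$. We use the following unproved analogue of the exponential time hypothesis (Impagliazzo and Paturi, 2001). It concerns the $\mathrm{PP}^{\mathrm{PP}}$-complete problem **MAJ-MAJ-SAT**, which is recalled in Section 6.

> **Hypothesis (H).** There is an $\varepsilon>0$ such that every algorithm for **MAJ-MAJ-SAT** with a #P oracle takes worst-case time at least $2^{\varepsilon n}$ on sentences with $n$ variable occurrences, for all large $n$.

**Theorem 4.** *Assume (H), and let $\varphi$ and $\chi$ be scores. If* **EXPECT**$(\varphi)$ *reduces to* **EXPECT**$(\chi)$, *then $B_\varphi\preceq B_\chi^{\,c}$ for some integer $c$.*

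If $B_\chi^2\preceq B_\chi$, then repeated squaring gives $B_\chi^{\,c}\preceq B_\chi$ for every $c$. This holds for polynomial growth, for $2^{\Theta(\log^am)}$ with $a\ge1$, and for $2^{m^{\Theta(1)}}$. For such $\chi$, and under (H), the condition of Theorem 2 is therefore necessary as well as sufficient.

## 4. Approximating a Score by Its Frequencies

It is convenient to work with *families* of scores $\varphi_\theta$ on a common simplex, indexed by binary strings $\theta$. The running time and modulus of Definition 1 are then polynomial in the length $|\theta|$ as well, and $\theta$ is part of the input to **EXPECT**$(\varphi)$. A single score is a family with one member. We omit $\theta$ when it is clear. Note that $G_\varphi$ inherits a polynomial modulus on all of $\mathbb R^r$, since $\sigma$ and the Gaussian are Lipschitz.

We first show that frequencies beyond the bandwidth can be discarded.

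**Lemma 1.** *For each family $\varphi$ there are polynomials $p_0$ and $p_1$ with the following property. Given $\theta$ and $\ell$, put $\delta=2^{-p_0(|\theta|+\ell)}$ and $B=B_\varphi(p_1(|\theta|+\ell))$. For every box $\Omega\supseteq[-B,B]^r$ and every $x$,*

$$
\Big|\,G_\varphi(x)-\frac1{(2\pi)^r}\int_\Omega\widehat G_\varphi(\xi)\,e^{-\delta^2|\xi|^2/2}\,e^{\mathrm i\xi\cdot x}\,d\xi\,\Big|\le2^{-\ell}. \tag{2}
$$

**Proof** With $\mathbb R^r$ in place of $\Omega$, the integral term is the average of $G_\varphi(x+\delta Z)$ over a standard Gaussian vector $Z$. As $G_\varphi$ is bounded and has a polynomial modulus, a suitable $p_0$ puts this average within $2^{-\ell-1}$ of $G_\varphi(x)$. Outside $\Omega$ we have $|\widehat G_\varphi|<2^{-p_1(|\theta|+\ell)}$, so the omitted part is at most $2^{-p_1(|\theta|+\ell)}\delta^{-r}$. It suffices to take $p_1(n)=rp_0(n)+n+1$. □

**Lemma 2.** *(a) If $\varphi\circ\sigma$ extends holomorphically, with at most polynomial growth, to a tube $\|\mathrm{Im}\,x\|\le\eta$ with $\eta>0$, then $B_\varphi(m)=O(m)$.*

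*(b) The soft thresholds form a family indexed by $(K,T)$. Their bandwidths satisfy $B_{K,T}(m)\le3Km$ for all $m\ge1$. Moreover, $B_{K,1/2}(m)\ge K/20$ once $m$ exceeds a fixed polynomial in the length of $K$.*

**Proof** (a) Shift the contour by $\eta$ in the coordinate where $|\xi_i|$ is largest. This gives $|\widehat G_\varphi(\xi)|=O(e^{-\eta\|\xi\|})$.

(b) A soft threshold can be evaluated through logarithms. Its derivative at $q=\sigma(x)$ is $K\sigma'(K(x-\tau))/\sigma'(x)\le Ke^{|\tau|}$, which gives the modulus.

Let $G(x)=\sigma(K(x-\tau))e^{-x^2}$. We have $|\sigma(w)|\le1$ when $|\mathrm{Im}\,w|\le1$. Shifting the contour by $1/K$ therefore gives $|\widehat G(\xi)|\le e\sqrt\pi\,e^{-|\xi|/K}$, and hence $B_{K,T}(m)\le K(m+2)\le3Km$.

Now let $T=1/2$. Then $G(1/K)-G(-1/K)\ge e^{-1}(\sigma(1)-\sigma(-1))>1/6$. The total variation of $G$ is at most $3$, so $|\xi\widehat G(\xi)|\le3$. Apply Lemma 1 with $\ell=5$ and $\Omega=[-B,B]$. The integral term in (2) has derivative at most $6B/(2\pi)\le B$ in absolute value. Hence $1/6\le1/16+2B/K$, which gives $B\ge K/20$. □

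We say that a quantity is obtained *to any precision* if error $2^{-\ell}$ can be reached in time polynomial in $\ell$ and the input length. All magnitudes in our reductions are at most $2^{\mathrm{poly}}$, so a fixed number of such approximations can be composed.

Call a function on a box of fixed dimension *tame* if the box and the values are bounded by $2^{\mathrm{poly}}$, and the function has a polynomial modulus and can be evaluated to any precision. Its integral is given, to any precision, by a Riemann sum whose points are indexed by polynomially many bits. A #P oracle evaluates such a sum (Friedman, 1984). This lets us locate a high frequency of a score.

**Lemma 3.** *For each family $\chi$ there is a polynomial $p_2$ such that, for all $\theta$ and $M$, the following hold with $M'=p_2(|\theta|+M)$. First, $B_\chi(M)\le2^{M'}$. Second, a polynomial-time algorithm with a #P oracle, given $\theta$ and $M$ in unary, either correctly reports that $B_\chi(M)=1$, or finds a dyadic vector $k$ with*

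$$
\|k\|\ge\max(1,B_\chi(M)/2)\qquad\text{and}\qquad|\widehat G_\chi(k)|\ge2^{-M'}.
$$

The proof is in the Appendix. Write $b_\chi(M)=\|k\|$, or $b_\chi(M)=1$ if the algorithm makes its report. This gives a computable estimate of the bandwidth:

$$
B_\chi(M)/2\ \le\ b_\chi(M)\ \le\ B_\chi(M'). \tag{3}
$$

## 5. Computing One Expectation from Another

A *signed counter* over Boolean variables $\mathbf z$ consists of a positive rational $\rho$ and a circuit $C(\mathbf z,\mathbf y)$ with values in $\{-1,0,1\}$. It represents the function $\rho\sum_{\mathbf y}C(\mathbf z,\mathbf y)$. It is a *counter* if $C$ never outputs $-1$, and a *positive counter* if, in addition, the function is nowhere zero.

These are circuit forms of GapP and #P functions, and they have the same closure properties (Fenner et al., 1994). In polynomial time, we can form sums and products of polynomially many of them, sum out variables, and represent any dyadic-valued function computed by a circuit. No signs are introduced when all the ingredients are counters or nonnegative circuit values.

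Networks give counters. If $Z$ is the product of all denominators in the CPTs, then $Z\cdot Pr(d_i,\mathbf e,\mathbf h)$ is an integer-valued counter over the bits of $\mathbf h$. Bit strings that encode no instantiation get the value zero.

Conversely, positive counters $\alpha_0,\dots,\alpha_r$ give a network. Bring them to a common $\rho$ and a common block $\mathbf y$, with circuits $C_0,\dots,C_r$. Let $\mathbf Z$, $\mathbf Y$ and $D$ be uniform roots. Add deterministic nodes that compute $C_i(\mathbf Z,\mathbf Y)$ when $D=d_i$, and let the evidence assert that the result is $1$. Then

$$
Pr(d_i,\mathbf z\mid\mathbf e)\ \propto\ \alpha_i(\mathbf z). \tag{4}
$$

We need two further operations, both proved in the Appendix. The first will be used to change the weights of scenarios.

**Lemma 4.** *Fix a polynomial $P$ in $\nu$ variables with rational coefficients. Given positive counters $a_1,\dots,a_\nu$, an algorithm with a #P oracle constructs signed counters for each $\ln a_i$ and for $\exp P(\ln a_1,\dots,\ln a_\nu)$, to any precision, uniformly in $\mathbf z$.*

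The second will be used to rescale log-odds. Its output must be free of signs, since it goes inside a posterior.

**Lemma 5.** *Given positive counters $a$ and $b$, an integer $R$ in unary, and a circuit computing a dyadic number $t(\mathbf z)\in[-R,R]$, one can construct positive counters $\alpha$ and $\beta$ such that $\ln(\alpha/\beta)$ equals $t\ln(a/b)$ to any precision, uniformly in $\mathbf z$.*

We now come to the reduction behind all four theorems.

**Theorem 5.** *For each family $\varphi$ there is a polynomial $p$ such that the following holds for each family $\chi$. Suppose we are given an instance of* **EXPECT**$(\varphi)$ *of length $n$ and index $\theta$, an index $\theta'$, and an integer $M$ in unary, with*

$$
B_{\varphi_\theta}(p(n))\ \le\ M\cdot B_{\chi_{\theta'}}(M). \tag{5}
$$

*Then the instance can be solved in time polynomial in $n+|\theta'|+M$, using a #P oracle and at most two queries to* **EXPECT**$(\chi)$, *both with index $\theta'$.*

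**Proof** Let $\varphi$ be defined on $\Delta_r$ and $\chi$ on $\Delta_{r'}$, and let $m$ be the requested precision.

*Step 1: passing to log-odds.* Define the positive counters

$$
a_i(\mathbf h)=Z\cdot Pr(d_i,\mathbf e,\mathbf h)+2^{-n'},\qquad A=a_0+\dots+a_r .
$$

Before the term $2^{-n'}$ is added, each scenario of positive probability has weight at least $1$. The term therefore moves its posterior by $O(2^{-n'})$, and the total weight added is $O(2^{n-n'})$. For a suitable $n'$ polynomial in $n$, the expectation changes by at most $2^{-m-2}$.

Let $x(\mathbf h)$ have coordinates $\ln(a_i/a_0)$ for $1\le i\le r$. Then $|x(\mathbf h)|\le X$ for an integer $X$ polynomial in $n$. It remains to compute

$$
\sum_{\mathbf h}A(\mathbf h)\,e^{|x(\mathbf h)|^2}\,G_\varphi(x(\mathbf h))\ \Big/\ \sum_{\mathbf h}A(\mathbf h). \tag{6}
$$

The denominator is at least $1$, and the #P oracle gives it exactly.

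Apply Lemma 1 with $\ell=m+2X^2+2$, and let $p(n)$ be a polynomial upper bound on $p_1(|\theta|+\ell)$. This choice does not involve $\chi$ or $M$. Replacing $G_\varphi$ by the integral term of (2) changes (6) by at most $e^{X^2}2^{-\ell}\le2^{-m-2}$. Every later approximation can be made to any precision, and we keep their total effect below $2^{-m-1}$.

*Step 2: writing $\varphi$ in terms of $\chi$.* Apply Lemma 3 to $\chi$ and $M$ to obtain a frequency $k$. If it reports $B_\chi(M)=1$, we instead continue with the constant score $1$ on $\Delta_1$ in place of $\chi$, and with $k=1$. That score needs no oracle, and its transform at $k$ is $\sqrt\pi e^{-1/4}$.

Since $G_\chi$ is real, we may replace $k$ by $-k$. We may thus assume that some coordinate $k_j$ equals $\kappa=\|k\|$. By (5), we have $B_\varphi(p(n))\le2M\kappa$ in both cases, so the box $\Omega=\kappa\cdot[-2M,2M]^r$ is large enough for Lemma 1.

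Let $\mathbf 1_j$ be the $j$-th unit vector of $\mathbb R^{r'}$. For all $t,x\in\mathbb R^r$, a change of variables gives

$$
\int_{\mathbb R^{r'}}G_\chi\big((t\cdot x)\mathbf 1_j+u\big)\,e^{-\mathrm ik\cdot u}\,du=e^{\mathrm i\kappa\,t\cdot x}\ \widehat G_\chi(k).
$$

So the one frequency $k$ of $\chi$ produces every frequency $\xi=\kappa t$ in $\Omega$. Substitute this identity into (2), expand $\widehat G_\varphi$ by its definition, and take real parts. The integral term of (2) becomes

$$
\int_{[-2M,2M]^r}\int_{\mathbb R^{r'}}\int_{\mathbb R^r}w(t,u,y)\ G_\chi\big((t\cdot x)\mathbf 1_j+u\big)\,dy\,du\,dt, \tag{7}
$$

where

$$
w(t,u,y)=\Big(\frac\kappa{2\pi}\Big)^r e^{-\delta^2\kappa^2|t|^2/2}\ G_\varphi(y)\ \mathrm{Re}\,\frac{e^{-\mathrm i\kappa\,t\cdot y-\mathrm ik\cdot u}}{\widehat G_\chi(k)} .
$$

The weight $w$ does not depend on $x$. Both $\kappa$ and $1/|\widehat G_\chi(k)|$ are at most $2^{\mathrm{poly}}$.

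Restrict (7) to $\|y\|\le Y$ and $\|u\|\le2rMX+Y$. By the Gaussian factors in $G_\varphi$ and $G_\chi$, the error is at most $2^{\mathrm{poly}}e^{-Y^2}$ whenever $|x|\le X$, so a polynomial $Y$ suffices. Use the #P oracle to replace $\widehat G_\chi(k)$ by a sufficiently accurate constant. The integrand is then tame, uniformly in $|x|\le X$.

We may therefore replace (7) by a Riemann sum over points $\omega=(t,u,y)$ indexed by polynomially many bits, with dyadic weights $w_\omega$ computed by a circuit. The numerator of (6) becomes

$$
\sum_{\mathbf h,\omega}w_\omega\,A(\mathbf h)\,e^{|x(\mathbf h)|^2}\ G_\chi\big((t\cdot x(\mathbf h))\mathbf 1_j+u\big). \tag{8}
$$

*Step 3: realizing the sum by networks.* Put $\mathbf z=(\mathbf h,\omega)$. Apply Lemma 5 to each pair $(a_i,a_0)$, with exponent $t_i$ and $R=2M$, and multiply the results. We obtain positive counters $\alpha$ and $\beta$ for which $\ln(\alpha/\beta)$ approximates $t\cdot x(\mathbf h)$. Define

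$$
\alpha_0=\beta,\qquad \alpha_j=e^{u_j}\alpha,\qquad \alpha_i=e^{u_i}\beta\quad(1\le i\le r',\ i\ne j),
$$

with the exponentials rounded to positive dyadic numbers. The vector $v(\mathbf z)$ with coordinates $\ln(\alpha_i/\alpha_0)$ approximates the argument of $G_\chi$ in (8) to any precision. Since $G_\chi$ has a polynomial modulus, we may use $v$ in its place.

With $A'=\alpha_0+\dots+\alpha_{r'}$, the sum now reads

$$
\sum_{\mathbf z}V\cdot A'\cdot\chi\Big(\frac{\alpha_0}{A'},\dots,\frac{\alpha_{r'}}{A'}\Big),\qquad\text{where}\quad V=w_\omega\,A\,\exp\big(|x|^2-|v|^2-\ln A'\big).
$$

The exponent in $V$ is a fixed polynomial in logarithms of positive counters. By Lemma 4, we may replace $V$ by a signed counter. Separate its two signs and add $1$ to both parts, to write it as a difference $V^+-V^-$ of positive counters.

For each sign, build the network (4) from the counters $V^\pm\alpha_0,\dots,V^\pm\alpha_{r'}$, with hidden variables $\mathbf Z$. The factor $V^\pm$ cancels from the posterior. The expectation of $\chi$ in this network is therefore

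$$
\sum_{\mathbf z}V^\pm A'\,\chi\Big(\frac{\alpha_0}{A'},\dots,\frac{\alpha_{r'}}{A'}\Big)\ \Big/\ \sum_{\mathbf z}V^\pm A' .
$$

The #P oracle gives the two denominators, which are at most $2^{\mathrm{poly}}$. Two queries to **EXPECT**$(\chi)$ then give the two numerators to any precision, and their difference is the sum we need. □

## 6. On the Complexity of Confidence Measures

We start with three elementary observations.

*Every nonconstant score is #P-hard.* Choose rational points $q$ and $q'$ with $\varphi(q)\ne\varphi(q')$. Encode a propositional sentence as a network with uniform roots and an output node $S$. Give $S$ a child $D$, distributed as $q$ if $S$ is true and as $q'$ otherwise. With $\mathbf H=\{S\}$, the expectation is $\varphi(q')+Pr(S{=}\mathsf{true})(\varphi(q)-\varphi(q'))$, which reveals the number of models. Since $s_{1,1/2}(q)=q$, every problem **SDP**$[B]$ is #P-hard too. In reductions to these problems, the #P oracle of Theorem 5 is therefore free.

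*Every score reduces to $\mathrm{PP}^{\mathrm{PP}}$.* Each term of (1) can be computed to any precision with a #P oracle. After scaling to integers, the sum is a difference of two functions in $\#\mathrm P^{\#\mathrm P}$. Binary search with a $\mathrm{PP}^{\mathrm{PP}}$ oracle evaluates both.

*Exponential sharpness captures $\mathrm{PP}^{\mathrm{PP}}$.* In **MAJ-MAJ-SAT**, the variables of a sentence are split into an outer and an inner block. We ask whether a majority of outer instantiations have a majority of satisfying completions. The problem is $\mathrm{PP}^{\mathrm{PP}}$-complete (Wagner, 1986).

Suppose there are at most $n$ variables, $\ell\ge1$ of them inner, and let $c(\mathbf h)$ count the satisfying completions of an outer instantiation $\mathbf h$. In the network above, let $\mathbf H$ be the outer block, and set $Pr(d\mid S{=}\mathsf{true})=2^\ell/(2^\ell+1)$ and $Pr(d\mid S{=}\mathsf{false})=0$. Then $Q(\mathbf h)=c(\mathbf h)/(2^\ell+1)$. This exceeds $1/2$ exactly when $\mathbf h$ has a majority, and it differs from $1/2$ by at least $2^{-\ell-2}$. Its log-odds thus have absolute value at least $2^{-n}$. For

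$$
K=2^n(n+2), \tag{9}
$$

the value $s_{K,1/2}(Q(\mathbf h))$ is within $e^{-n-2}$ of the indicator of a majority. Hence $n+3$ bits of its expectation determine how many outer instantiations have one.

**Proof of Theorem 1** Consider an instance of **SDP**$[B_\varphi]$ of length $n$, so that $K\le B_\varphi(n)$. Let $p$ be the polynomial of Theorem 5 for the soft thresholds, and let $M=\max(n,3p(n))$. Lemma 2 gives

$$
B_{K,T}(p(n))\le3Kp(n)\le M\cdot B_\varphi(M),
$$

so Theorem 5 reduces the instance to **EXPECT**$(\varphi)$.

Conversely, consider an instance of **EXPECT**$(\varphi)$ of length $n$, and now let $p$ be the polynomial for $\varphi$. Compute $K=\lfloor b_\varphi(p(n))\rfloor\ge1$. By (3), we have $B_\varphi(p(n))\le4K$ and $K\le B_\varphi(m')$, where $m'$ is a known polynomial in $n$. By Lemma 2, a polynomial $M\ge80$ satisfies $B_{K,1/2}(M)\ge K/20$. Then (5) holds with the target $s_{K,1/2}$. We apply Theorem 5 and ask for at least $m'$ bits in each query, which keeps the promise. □

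**Proof of Theorem 2** If $B_\varphi(m)\le m^cB_\chi(m^c)$, then (5) holds with $M=p(n)^c$. This proves the first claim.

For (a), take the identity score $\chi(q)=q$, whose expectation is $Pr(d\mid\mathbf e)$. Since $B_\chi\ge1$, we have $B_\varphi\preceq B_\chi$. Hardness was observed above.

For (b), the sharpness (9) is at most $B_\varphi(m)$ for some $m\ge n+3$ polynomial in $n$. Thus **MAJ-MAJ-SAT** reduces to **SDP**$[B_\varphi]$, and by Theorem 1 to **EXPECT**$(\varphi)$. The upper bound was observed above. Finally, the exact same-decision probability is $\mathrm{PP}^{\mathrm{PP}}$-complete (Choi et al., 2012, Theorem 1). □

**Proof of Theorem 4** We first solve an instance of **EXPECT**$(\chi)$ of length $N$ with a #P oracle alone. Apply Theorem 5 with the identity score as target and $M=\lceil2b_\chi(p(N))\rceil$. By (3), condition (5) holds, and the time is polynomial in $N\cdot B_\chi(N^{O(1)})$. By the assumed reduction, a bound of the same form holds for **EXPECT**$(\varphi)$.

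Next take a sentence with $n\ge2$ variable occurrences, and form the instance of sharpness (9). By Lemma 2, the left side of (5) for this instance is at most $2^nn^{c_0}$, for a constant $c_0\ge1$. Search for the least $M\ge n$ with $M\cdot b_\varphi(M)\ge2^nn^{c_0}$. By (3), Theorem 5 applies with the target $\varphi$ and a polynomial in $M$ in place of $M$. Together, these steps decide **MAJ-MAJ-SAT** with a #P oracle in time polynomial in $M\cdot B_\chi(M^{O(1)})$.

Now fix $m\ge2$ and put $n=\lfloor\log_2B_\varphi(m)\rfloor$. By Lemma 3, $n$ is at most polynomial in $m$. For this $n$, the search stops no later than $M=\max(m,2n^{c_0})$, because there $b_\varphi(M)\ge2^{n-1}$. If $n$ is large, (H) gives

$$
2^{\varepsilon n}\le\big(m\,B_\chi(m^{O(1)})\big)^{O(1)} .
$$

If $n$ is bounded, the same inequality is trivial. Since $B_\varphi(m)<2^{n+1}$, the claim follows. □

## 7. Examples

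We now compute bandwidths, starting with the semialgebraic scores.

**Proof of Theorem 3** We use two classical facts (Bochnak et al., 1998). By the Newton–Puiseux theorem, on each side of each point $q_0$, a continuous semialgebraic function has a convergent expansion in nonnegative powers of $|q-q_0|^{1/\nu}$, for some integer $\nu\ge1$. By quantifier elimination, the condition $\varphi(q)\ge y$ is a fixed Boolean combination of polynomial inequalities. The first fact makes $\varphi$ Hölder continuous, and the second lets us evaluate it by binary search. So $\varphi$ is a score.

Suppose $\varphi$ is analytic on $(0,1)$. When $\mathrm{Re}\,x$ is very negative, $\sigma(x)^{1/\nu}=e^{x/\nu}(1+e^x)^{-1/\nu}$ is holomorphic and small. The expansion at $0$ therefore extends $\varphi\circ\sigma$ to a bounded holomorphic function on a left half-strip. The expansion at $1$ does the same on the right, and analyticity covers a neighborhood of the compact interval in between. Lemma 2(a) and Theorem 2(a) now apply.

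Suppose instead that $\varphi$ is not analytic at $\sigma(x_0)$. Then $G=G_\varphi$ is not analytic at $x_0$, and it has one-sided expansions of the same kind there. Let $a>0$ be the first exponent at which they fail to form a single power series. Then

$$
G(x_0+s)=P(s)+f(s)+o(|s|^a),
$$

where $P$ is a polynomial of degree less than $a$, $f(s)=c_\pm|s|^a$ for $\pm s\ge0$, and $f$ is not a polynomial.

Fix an integer $J>a$. Some $J$-th forward difference of $f$ with unit step is nonzero. Indeed, if $a$ is not an integer, then $f^{(J)}$ has a constant nonzero sign on one half-line. If $a$ is an integer, then $f(s)=cs^a+c'\max(s,0)^a$ with $c'\ne0$, and the difference over the points $1-J,\dots,0,1$ equals $c'$.

By scaling, for every small step $\eta$, some $J$-th difference of $G$ has absolute value at least $c_1\eta^a$, where $c_1>0$ is constant. Now apply Lemma 1 with $\Omega=[-B,B]$, where $B=B_\varphi(p_1(\ell))$. As $|\widehat G|\le\sqrt\pi$, it puts $G$ within $2^{-\ell}$ of a function whose $J$-th derivative is bounded by $B^{J+1}$. Hence

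$$
c_1\eta^a\le2^{J-\ell}+\eta^JB^{J+1}.
$$

Choosing $\eta=2^{-\ell/(2a)}$ gives $B_\varphi(p_1(\ell))\ge2^{\Omega(\ell)}$ for all large $\ell$. Since $B_\varphi$ is nondecreasing, Theorem 2(b) applies. □

*Variance and value of information.* Theorem 3 shows that the variance used by Choi et al. (2012) can be computed by ordinary inference. Their substitute is thus strictly easier than the same-decision probability, unless the counting hierarchy collapses. In contrast, for rational $T\in(0,1)$, every one-sided moment $\max(T-q,0)^j$ with integer $j\ge1$ is as hard as the same-decision probability. So is the value of information for every fixed rational utility table over a binary hypothesis, unless one action is optimal at all beliefs.

*Entropy.* For any fixed number of states, the entropy of $\sigma(x)$ is a constant multiple of

$$
\ln\Big(1+\sum_{i=1}^re^{x_i}\Big)-\sum_{i=1}^rx_i\,\sigma_i(x).
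$$

On the tube $\|\mathrm{Im}\,x\|\le1$ we have $\mathrm{Re}\,e^{x_i}\ge|e^{x_i}|\cos1$, so this function is holomorphic there and grows at most linearly. By Lemma 2(a) and Theorem 2(a), expected entropy and information gain reduce to ordinary inference.

Lemma 4 gives the same conclusion for the joint entropy of a large set $\mathbf H$. With $A$ as in the proof of Theorem 5, we simply sum the signed counter for $Pr(\mathbf e,\mathbf h)\ln A(\mathbf h)$. This includes the output entropy of a Boolean circuit. Bounding that quantity is PP-hard (Yasuoka and Terauchi, 2011), and the exact methods reviewed by Golia et al. (2022) make exponentially many counting queries.

*Intermediate scores.* The dichotomy does not extend to all scores. For an integer $a\ge2$, let $\varphi_a$ vanish at $0$ and $1$, and put

$$
\varphi_a(\sigma(x))=e^{-x^2}\sum_{j\ge1}2^{-j^a-2^j}\cos\big(2^{j^a}x\big).
$$

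This function is Lipschitz on $[0,1]$, and $O(\log m)$ terms give $m$ bits, so it is a score. Its transform is a sum of positive Gaussian bumps of constant width, centered at $\pm2^{j^a}$, with heights proportional to $2^{-j^a-2^j}$. The bumps visible with $m$ bits are those with $j\le\log_2m+O(1)$. Hence $B_{\varphi_a}(m)=2^{\Theta(\log^am)}$. Under (H), Theorems 2 and 4 show that $\varphi_2,\varphi_3,\dots$ form an infinite, strictly increasing chain between #P and $\mathrm{PP}^{\mathrm{PP}}$.

## 8. Conclusion

We classified the expectations of continuous, polynomial-time computable scores of a posterior belief. Each nonconstant score is equivalent to a same-decision probability whose sharpness is the bandwidth of the score. Ordinary inference and the exact same-decision probability are the two ends of this scale. Variance and entropy lie at the lower end, and semialgebraic scores with an interior singularity lie at the upper end.

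Our reductions enlarge the treewidth, so they do not give fast algorithms for sparse networks. The converse to the comparison theorem rests on Hypothesis (H), and it would be of interest to derive it from a weaker assumption.

## Appendix A. On Frequencies, Logarithms and Powers

**Proof of Lemma 3** Write $G=G_\chi$ and $B=B_\chi(M)$, and let $r$ be the dimension. The function $\widehat G$ is bounded and Lipschitz, with constants that depend only on $r$. If $|\xi_i|=\|\xi\|>0$, translating by half a period gives

$$
2|\widehat G(\xi)|\le\int\big|G(x)-G(x+\pi\mathbf 1_i/\xi_i)\big|\,dx .
$$

The polynomial modulus and Gaussian decay of $G$ then give $B\le2^J$, for an integer $J$ polynomial in $|\theta|+M$.

Define the *energy* of a cube $U$ as

$$
\int_U|\widehat G(\xi)|^2\,d\xi=\int_U\iint G(x)G(y)\cos(\xi\cdot(x-y))\,dx\,dy\,d\xi .
$$

After the Gaussian tails are cut off, the integrand is tame. So a #P oracle gives energies to any precision.

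For $0\le j\le J$, cut the shell $2^j\le\|\xi\|\le2^{j+1}$ into at most $4^r$ cubes of side $2^j$. If $B>1$, some point of norm $B$ has $|\widehat G|\ge2^{-M}$. It lies in a cube of a shell with $2^j\ge B/2$. By the Lipschitz bound, this cube has energy at least $4\epsilon$, where $\epsilon=2^{-(r+2)M-c}$ and $c$ depends only on $r$.

Estimate the energies of all the cubes with error at most $\epsilon$. If no estimate reaches $2\epsilon$, report $B=1$. Otherwise, choose a cube whose estimate does, in the outermost shell that has one. All its points have norm at least $\max(1,B/2)$, and the mean of $|\widehat G|^2$ on it is at least $\eta=\epsilon2^{-rJ}$.

Repeatedly split the current cube into $2^r$ equal cubes, and keep the one with the largest estimated mean. After polynomially many rounds, $|\widehat G|^2$ varies by at most $\eta/4$ on the cube. We make the estimates accurate enough that the mean drops by at most $\eta/4$ in total. Any corner $k$ of the last cube then has $|\widehat G(k)|^2\ge\eta/2$. □

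For Lemma 4, we need exact indicators for languages in the polynomial hierarchy PH. The construction below is that of Toda and Ogiwara (1992) and Tarui (1993), and rests on the isolation lemma of Valiant and Vazirani (1986). We fix its random choices using Toda's (1991) theorem that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$.

**Lemma 6.** *For each language in* PH, *a polynomial-time algorithm with a #P oracle, given $n$ in unary, constructs a signed counter that equals the indicator of the language on all $n$-bit strings.*

**Proof** The claim is clear for languages in P, and it is preserved under complement. By induction, it suffices to handle one existential quantifier. Suppose that $\mathbf z$ is in the language exactly when a witness set $S_{\mathbf z}\subseteq\{0,1\}^\ell$ is nonempty. Here the condition $\mathbf y\in S_{\mathbf z}$ is in PH, and we already have a signed counter for its indicator.

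For an affine map $g:\mathbb F_2^\ell\to\mathbb F_2^{\ell+1}$ and $1\le j\le\ell+1$, let $N_{g,j}(\mathbf z)$ count the witnesses $\mathbf y$ for which the first $j$ bits of $g(\mathbf y)$ vanish. This is a signed counter. If $S_{\mathbf z}$ is nonempty, choose $j$ so that $\mu=|S_{\mathbf z}|2^{-j}$ lies in $(1/4,1/2]$. For a random $g$, pairwise independence gives $N_{g,j}(\mathbf z)=1$ with probability at least $\mu-\mu^2\ge3/16$.

Call a list of $4(n+1)$ maps *good* if every $\mathbf z$ with a witness has $N_{g,j}(\mathbf z)=1$ for some listed $g$ and some $j$. Since $(13/16)^4<1/2$, a union bound shows that a good list exists. Whether a bit string extends to a good list is a question in PH. By Toda's theorem, we can therefore find a good list bit by bit. For this list,

$$
1-\prod_{g,j}\big(1-N_{g,j}(\mathbf z)\big)
$$

is exactly the required indicator. □

**Proof of Lemma 4** Consider one positive counter $a$. Its scale contributes only the constant $\ln\rho$, so assume that $a(\mathbf z)$ is an integer between $1$ and $2^n$.

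By Stockmeyer's (1985) theorem, a deterministic polynomial-time algorithm with a $\Sigma_2^p$ oracle computes, from the circuit and $\mathbf z$, a number $\tilde a$ with $a/2\le\tilde a\le2a$. The condition $\lfloor\log_2\tilde a\rfloor=j$ is thus in PH, as a property of the circuit, $\mathbf z$ and $j$. Lemma 6 gives signed counters $I_j(\mathbf z)$ for its indicators, where $-1\le j\le n+1$.

For each $\mathbf z$, exactly one $I_j$ equals $1$ and the others are exactly $0$. For that $j$, we have $0<1-a/2^{j+2}\le7/8$. Hence

$$
\sum_jI_j(\mathbf z)\Big[(j+2)\ln2-\sum_{i=1}^{L}\frac1i\Big(1-\frac{a(\mathbf z)}{2^{j+2}}\Big)^i\Big]
$$

is within $8(7/8)^L$ of $\ln a(\mathbf z)$. Once $\ln2$ is rounded, this is a signed counter of size polynomial in $L$ and the input length.

Finally, $P(\ln a_1,\dots,\ln a_\nu)$ is polynomially bounded in absolute value. On such a range, a Taylor polynomial of polynomial degree gives the exponential to any precision. We substitute the signed counters for the logarithms into it. □

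**Proof of Lemma 5** Let $x=\ln(a/b)$, so that $|x|\le X$ for some $X$ polynomial in the input length. For an integer $L\ge2(X+R)$, define

$$
\lambda(x)=\sum_{|j|\le L^2}\ln\frac{e^x+e^{j/L}}{e^x+e^{(j+t)/L}} .
$$

The derivative of $\ln(e^x+e^c)$ is $\sigma(x-c)$. Therefore

$$
\lambda'(x)=\int_0^tS(x-v/L)\,dv,\qquad\text{where}\quad S(y)=\frac1L\sum_{|j|\le L^2}\sigma'(y-j/L).
$$

The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi)$. By Poisson summation, the sum defining $S(y)$, extended to all integers $j$, equals

$$
1+\sum_{l\ne0}\frac{2\pi^2lL}{\sinh(2\pi^2lL)}\,e^{2\pi\mathrm ilLy},
$$

which is within $e^{-L}$ of $1$. Since $\sigma'(y)\le e^{-|y|}$, the terms with $|j|>L^2$ contribute at most $2e^{-L/2}$ when $|y|\le L/2$. Integrating, we get

$$
|\lambda(x)-\lambda(0)-tx|\le3XR\,e^{-L/2}\qquad\text{for }|x|\le X.
$$

Now put

$$
\alpha=e^{-\lambda(0)}\prod_{|j|\le L^2}\big(a+e^{j/L}b\big),\qquad\beta=\prod_{|j|\le L^2}\big(a+e^{(j+t)/L}b\big),
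$$

so that $\ln(\alpha/\beta)=\lambda(x)-\lambda(0)$. All the coefficients are positive, have polynomially bounded logarithms, and can be computed from $t(\mathbf z)$. Rounding them with relative error $2^{-L}$ changes $\ln(\alpha/\beta)$ by $O(L^22^{-L})$. The results are positive counters of size polynomial in $L$ and the input length. □

## References

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

Calderón, A. P., 1964. Intermediate spaces and interpolation, the complex method. Studia Mathematica 24, 113–190.

Chen, S., Choi, A., Darwiche, A., 2014. Algorithms and applications for the same-decision probability. Journal of Artificial Intelligence Research 49, 601–633.

Choi, A., Xue, Y., Darwiche, A., 2012. Same-decision probability: A confidence measure for threshold-based decisions. International Journal of Approximate Reasoning 53 (9), 1415–1428.

Fenner, S. A., Fortnow, L. J., Kurtz, S. A., 1994. Gap-definable counting classes. Journal of Computer and System Sciences 48 (1), 116–148.

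Friedman, H., 1984. The computational complexity of maximization and integration. Advances in Mathematics 53 (1), 80–98.

Golia, P., Juba, B., Meel, K. S., 2022. A scalable Shannon entropy estimator. In: Computer Aided Verification (CAV). arXiv:2206.00921.

Impagliazzo, R., Paturi, R., 2001. On the complexity of k-SAT. Journal of Computer and System Sciences 62 (2), 367–375.

Kiesel, R., Totis, P., Kimmig, A., 2022. Efficient knowledge compilation beyond weighted model counting. Theory and Practice of Logic Programming 22 (4). arXiv:2205.07496.

Ko, K.-I, 1991. Complexity Theory of Real Functions. Birkhäuser.

Krause, A., Guestrin, C., 2009. Optimal value of information in graphical models. Journal of Artificial Intelligence Research 35, 557–591.

Newman, D. J., 1964. Rational approximation to |x|. Michigan Mathematical Journal 11 (1), 11–14.

Oztok, U., Choi, A., Darwiche, A., 2016. Solving $\mathrm{PP}^{\mathrm{PP}}$-complete problems using knowledge compilation. In: Principles of Knowledge Representation and Reasoning (KR).

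Roth, D., 1996. On the hardness of approximate reasoning. Artificial Intelligence 82 (1–2), 273–302.

Stockmeyer, L., 1985. On approximation algorithms for #P. SIAM Journal on Computing 14 (4), 849–861.

Tarui, J., 1993. Probabilistic polynomials, $\mathrm{AC}^0$ functions and the polynomial-time hierarchy. Theoretical Computer Science 113 (1), 167–183.

Toda, S., 1991. PP is as hard as the polynomial-time hierarchy. SIAM Journal on Computing 20 (5), 865–877.

Toda, S., Ogiwara, M., 1992. Counting classes are at least as hard as the polynomial-time hierarchy. SIAM Journal on Computing 21 (2), 316–328.

Valiant, L. G., Vazirani, V. V., 1986. NP is as easy as detecting unique solutions. Theoretical Computer Science 47, 85–93.

Wagner, K. W., 1986. The complexity of combinatorial problems with succinct input representation. Acta Informatica 23 (3), 325–356.

Yasuoka, H., Terauchi, T., 2011. On bounding problems of quantitative information flow. Journal of Computer Security 19 (6). arXiv:1112.4237.
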